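# Dividing and Composing Suffice: Nearly Instance-Optimal Local Calibration for Every Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Local calibration asks that predicted probabilities be reliable in small neighborhoods of a representation space. In high dimension, these neighborhoods typically contain no calibration data. We give a single procedure that is nearly optimal for every distribution of the representation, with no assumption on the labels. Its local calibration error is at most 20 times the minimax error of a calibrator that knows the distribution, plus $\varepsilon$. The comparison has two costs. The competitor is judged at a resolution $s$ times finer, where $s$ is at least polylogarithmic. Our procedure also uses more samples, by a factor of about $w^{O(\log w/\log s)}$ for binary codes with $w\ge s$ slots, and we prove that this exponent is optimal. The result rests on a structure theorem: every distribution splits into a few regions, on which local class frequencies are sums of shared codeword factors, and a remainder that no method can calibrate. The procedure is not computationally efficient.

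## 1 Introduction

A physician who reads a predicted risk needs it to be right for patients like the one being examined. Accuracy on average over a hospital is not enough. Local calibration [1, 2, 3] formalizes this by comparing predictions with label frequencies in a neighborhood of each input.

Consider an image encoded as a sequence of $w$ codewords, and call two images neighbors if they agree on $w^{0.9}$ randomly chosen slots. A neighborhood can then have mass $\exp(-\Omega(w^{0.9}))$, so a calibration set of polynomial size misses it entirely. Guarantees based on the local sample size [2, 5] say nothing here.

Barbera et al. [1] propose to *divide* the space by vector quantization and to *compose* each cell's calibration map from factors shared across cells. They show that the fitted parameters converge to a pseudo-true value, at a rate governed by codeword frequency. This does not bound the calibration error, since the labels need not follow the model. It leaves open when empty neighborhoods can be calibrated at all, and whether a different idea could succeed where dividing and composing fail.

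We show that, up to a loss in resolution and sample size, no other idea is needed. The division must follow the distribution, and the factors must be indexed by short tuples of codewords.

**Our Contributions.**

- (i) We prove a structure theorem for arbitrary distributions. For a budget of $n$ labels, there are at most $2n$ regions on which local class frequencies are compositional. The remaining mass forces an error on every calibrator with that budget (Propositions 1 and 2).
- (ii) We construct one family of tests, independent of the distribution, for which multicalibration implies nearly instance-optimal local calibration. This gives our main result (Theorems 1 and 2).
- (iii) We prove that the additional samples are necessary, and transfer the guarantee to Gaussian kernels (Section 4).

## 2 Background

**Preliminaries.** Let $\mathcal Q$ be a finite set of cells and let $X\sim P$ be the cell of a random input. None of our bounds depends on $|\mathcal Q|$. The one-hot label $\mathbf y$ ranges over $|\mathcal Y|$ classes and has an arbitrary conditional mean $\eta(X)$. A predictor $f$ maps cells to the probability simplex, which is partitioned into $B$ fixed bins. The symbols $C$ and $c_0$ denote positive absolute constants that may change between statements.

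**Neighborhoods.** Each cell $x$ has a known distribution $\pi_x$ on an alphabet $\mathcal A$ of size $m\ge2$. A *probe* of $x$ is a draw from $\pi_x$. The *anchor* at resolution $t$ is the vector $A_t\in\mathbb N^{\mathcal A}$ of letter counts in a Poisson$(t)$ number of independent probes of $X$. Given $X$, it is independent of $\mathbf y$. The neighborhood of an anchor $\nu$ is the law of $X$ given $A_t=\nu$. This is $P$ reweighted by the kernel $\prod_a\pi_x(a)^{\nu_a}$.

For vector quantization with codebook $\mathcal C$, take $\mathcal Q=\mathcal C^w$ and let a probe return $(i,x_i)$ for a uniform slot $i$. Then $m=w|\mathcal C|$, and each slot is revealed independently with probability $1-e^{-t/w}$. The neighborhood consists of the cells that agree with $X$ on the revealed slots.

**Calibration notions and metrics.** The local calibration error is

$$\mathrm{LCE}_t(f)=\mathbb E\,\big\|\,\mathbb E[\mathbf y-f(X)\mid A_t,\ \mathrm{bin}(f(X))]\,\big\|_1 .$$

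This is a population version of the metric in [1, 2], without the factor $1/|\mathcal Y|$ and with anchors randomized as in [4]. For $r:\mathcal Q\to[-1,1]$, put $\mu_r(\nu)=\mathbb E[r(X)\mathbf 1\{A_t=\nu\}]$. Then

$$\mathrm{LCE}_t(f)=\sum_{b,c}\|\mu_{r_{b,c}}\|_1,\qquad r_{b,c}=(\eta_c-f_c)\,\mathbf 1\{\mathrm{bin}(f)=b\}.\tag{1}$$

Our benchmark is

$$\mathrm{OPT}_t(P,n)=\inf_{\hat f}\ \sup_\eta\ \mathbb E\,\mathrm{LCE}_t(\hat f),$$

where $\hat f$ ranges over all calibrators that *know $P$* and receive $n$ labeled samples. We define it with two classes and one bin. More classes or bins can only increase it.

## 3 Methodology

There are three obstacles. The distribution may have no evident clusters. Local frequencies within a region may be complicated functions. Finally, the regions may be arbitrary sets that cannot be learned from a sample. Section 3.1 removes the first obstacle, and Section 3.2 removes the other two.

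### 3.1 *Divide:* Indivisible Regions of the Latent Space

We stop dividing a region when no test on anchors separates a noticeable part of it from the rest.

**Definition 1.** A distribution $Q$ on $\mathcal Q$ is *$(T,q)$-indivisible* if, for every $\psi:\mathbb N^{\mathcal A}\to[0,1]$, the function $x\mapsto\mathbb E[\psi(A_T)\mid X=x]$ lies in some interval of length $1/4$ with $Q$-probability at least $1-q$.

An indivisible region can be geometrically very large: its cells may differ from one another in most slots.

**Proposition 1.** *Let $T>0$, $0<q\le1/2$ and $n\ge1$, and put*

$$h=\lceil4\log(1/q)\log_2(4n)\rceil,\qquad \ell=\lceil128h^2\log(800n/q)\rceil .$$

*For every $P$ there is a partition $\mathcal Q=E_1\cup\dots\cup E_M\cup U$ with $M\le2n$, such that each $P(\cdot\mid E_j)$ is $(T,q)$-indivisible and*

$$P(U)\le5\,\mathrm{OPT}_{t'}(P,n)\qquad\text{for all }t'\ge\ell T .$$

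*Proof.* See Appendix A.1.

### 3.2 *Calibra:* Composing Local Class Frequencies

For quantized codes, a polynomial of degree less than $D$ in the anchor is a sum of shared factors, one for each tuple of fewer than $D$ probed slot–codeword pairs. On an indivisible region, every label law has approximately this form.

**Proposition 2.** *Let $X\sim Q$, where $Q$ is $(T,q)$-indivisible and $q<1$. Let $u\ge1$, and let $D\ge1$ be an integer with $48Du\le T$. For every $g:\mathcal Q\to[0,1]$ there is a polynomial $p$ of degree less than $D$ such that*

$$\mathbb E\,\big|\mathbb E[g(X)\mid A_u]-p(A_u)\big|\le\sqrt{(32Du/T)^D+4qDm^D(4u)^{2D}} .$$

*Proof.* See Appendix A.2.

**From Regions to Tests.** The regions may still be impossible to learn, but we only need the laws of their anchors. With $g(x)=\pi_x(a)$, Proposition 2 approximates the conditional law of the next probe by a polynomial in the earlier ones. The anchor law of an indivisible distribution therefore has a short description, even when its support does not. This yields a small family of tests.

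**Theorem 1 (Multicalibration Implies Local Calibration).** *Let $t\ge1$, $n\ge1$, $0<\alpha<1/2$ and $s\ge\big(C\log(2nmt/\alpha)\big)^{11}$. There is a finite family $\mathcal G$ of functions $\mathcal Q\to[-1,1]$, independent of $P$, with*

$$\log|\mathcal G|\le n\log(2n)\,(mt/\alpha)^{C(1+\log m/\log s)},$$

*such that for all $P$, $\eta$ and $f$,*

$$\mathrm{LCE}_t(f)\le20\,\mathrm{OPT}_{st}(P,n)+\sum_{b,c}\Big(\max_{G\in\mathcal G}\mathbb E[r_{b,c}(X)G(X)]+8\alpha\Big).$$

*Proof.* See Appendix A.3.

**Learning procedure.** We apply the multicalibration iteration of [7] to $\mathcal G$. Starting from the base predictor, repeat the following for at most $\lceil2/\alpha^2\rceil+1$ rounds.

1. On fresh samples, estimate $\mathbb E[r_{b,c}G]$ for every bin $b$, class $c$ and $G\in\mathcal G$. Stop if all estimates are at most $3\alpha/2$.
2. Otherwise take a violating triple, add $\alpha G\,\mathbf 1\{\mathrm{bin}(f)=b\}$ to $f_c$, and project onto the simplex in Euclidean norm.

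**Theorem 2 (Nearly Instance-Optimal Local Calibration).** *Let $\varepsilon,\delta\in(0,1)$ and $\alpha=\varepsilon/(10B|\mathcal Y|)$, and let $t,n,s$ be as in Theorem 1. The procedure can be run with*

$$N\le n\log(2n)\log(2/\delta)\,(mt/\alpha)^{C(1+\log m/\log s)}$$

*samples so that, for every $P$ and $\eta$, with probability at least $1-\delta$ its output satisfies*

$$\boxed{\ \mathrm{LCE}_t(\hat f)\le20\,\mathrm{OPT}_{st}(P,n)+\varepsilon\ }$$

*and has Brier score no larger than that of the base predictor.*

*Proof.* See Appendix A.4.

## 4 Evaluation of the Guarantee

We examine three questions:

- **Q1:** What does Theorem 2 give for quantized representations?
- **Q2:** Are the additional samples necessary?
- **Q3:** Does the guarantee cover Gaussian kernels and worst-case error?

**Q1: A small polynomial loss in resolution costs a polynomial factor in samples.** Take $m=w|\mathcal C|$ and $t\le w$, and fix $\varepsilon,\delta,B$ and $|\mathcal Y|$. Then

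$$N=n\log(2n)\,m^{O(1+\log m/\log s)} .$$

The overhead is polynomial for $s=m^{0.01}$ and quasi-polynomial for polylogarithmic $s$. It does not depend on the mass of the neighborhoods.

The benchmark cannot be replaced by codeword frequency. Let $P$ be uniform on a binary code with $M$ words, relative distance $1/3$ and balanced slots. Such codes exist with $M$ exponential in $w$. All codewords are equally frequent, yet for $t\ge3\log(100M)$ the anchor identifies the cell with probability at least $0.99$. Step 3 of Appendix A.1 then gives $\mathrm{OPT}_t(P,n)\ge0.49$ whenever $n\le M/2$.

**Q2: The exponent is optimal.**

**Theorem 3 (Price of Not Knowing the Distribution).** *Consider binary codes, two classes and one bin. Let $w$ be sufficiently large, $2\le s\le w^{1/50}$ and $t=w/s^2$. For every calibrator that uses at most $w^{c_0\log w/\log s}$ samples, there are $P$ and $\eta$ such that*

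$$\mathbb E\,\mathrm{LCE}_t(\hat f)\ge\tfrac12,\qquad \mathrm{OPT}_{st}(P,n)\le C\big(s^{-1/2}+n^{-1/2}\big)\ \text{ for all }n .$$

*Proof.* See Appendix A.5.

Take $\varepsilon$ and $\delta$ to be small constants and $n$ a large constant. For $(C\log w)^{11}\le s\le w^{1/50}$, the worst-case sample size needed for the guarantee of Theorem 2 is then $w^{\Theta(\log w/\log s)}$.

**Q3: Gaussian kernels satisfy the same bound.** Suppose the cells are points of $[-R,R]^d$, and let $\gamma\le R$. Write $\mathrm{LCE}^\gamma$ and $\mathrm{OPT}^\gamma$ for the quantities defined by the anchor $X+\mathcal N(0,\gamma^2I)$. Its neighborhoods are weighted by the Gaussian kernel of bandwidth $\gamma$.

**Corollary 1 (Gaussian Kernels).** *With $m=2d$ and $t=Cd^3R^2/(\gamma\varepsilon)^2$, Theorem 2 holds with the conclusion*

$$\mathrm{LCE}^\gamma(\hat f)\le20\,\mathrm{OPT}^{\gamma/\sqrt s}(P,n)+2\varepsilon .$$

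*Proof.* See Appendix A.6.

For either kind of neighborhood, the largest local residual among $n'$ test points exceeds $a$ with probability at most $n'\,\mathrm{LCE}(\hat f)/a$, by Markov's inequality. Taking $\varepsilon\ll a/n'$ therefore controls the maximum local calibration error whenever the benchmark is also $\ll a/n'$.

## 5 Related Work

**Local Calibration.** The metric originates in [3] and was extended to many classes in [2]. The finite-sample bound of [2], like the local conformal guarantees of [5], depends on the local effective sample size. The analysis of [1] avoids this dependence, but concerns parameter estimation. Barber [6] proves limits on distribution-free *inference* about conditional probabilities. These are compatible with Theorem 2, which does not tell the user whether the benchmark is small.

**Multicalibration.** We use the algorithm of [7] essentially unchanged, and sharper rates in the accuracy appear in [8]. A link between multicalibration and local calibration is suggested as future work in [1]. Theorem 1 gives such a link for every distribution. Its tests are signs of candidate densities, an idea due to Yatracos [20].

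**Learning with a Known Distribution.** Metric entropy governs learning [10] and outcome indistinguishability [9] when the input distribution is known. In general, such entropy bounds do not suffice when it is unknown [11]. Theorems 2 and 3 quantify this gap for local calibration.

**Low-Degree Approximation.** Smoothed functions have low-degree approximations under product distributions [12]. The closest recent result, by Chandrasekaran et al. [13], extends this to distributions on the Boolean cube whose pinnings all satisfy a Poincaré inequality. It needs no loss in resolution and yields efficient algorithms, but excludes multimodal distributions with bottlenecks. Piecewise-polynomial approximations are known for the scores of Gaussian mixtures [14, 15]. Theorem 2 assumes neither kind of model. Applying a variance inequality to successive derivatives, as we do for Proposition 2, is a classical device; see for instance [16].

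**Decompositions.** Indivisibility is a variant of Gromov's observable diameter [17]. Austin [18] decomposes measures on product spaces into concentrated parts. Our cuts use the region growing of Leighton and Rao [19], and we tie the number of parts to the label complexity.

## 6 Conclusion

Up to a loss in resolution and sample size, whatever can be locally calibrated can be calibrated by dividing the distribution and composing shared factors. A single procedure achieves this on all distributions, and its sample overhead has the optimal exponent.

**Limitations and Future Work.** The search over $\mathcal G$ takes exponential time, and we do not know an efficient version. The condition on $s$ is asymptotic and is not informative at the $w=64$ used in [1]. Whether a constant $s$ suffices remains open. Our benchmark is adapted to $P$ but is worst-case over labels. Finally, Corollary 1 centers the kernel at a noisy copy of the test point, whereas the empirical metric of [1] centers it at the point itself.

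## A Proofs

With two classes and one bin, we write the label as $y\in\{\pm1\}$ and the predicted mean as $\bar f\in[-1,1]$. Then $\mathrm{LCE}_t(f)=\mathbb E|\mathbb E[y-\bar f(X)\mid A_t]|$, and so

$$\mathrm{LCE}_t(f)=\sup_{|\psi|\le1}\mathbb E\big[\psi(A_t)\,(y-\bar f(X))\big].\tag{2}$$

The test $\psi$ may use independent randomness.

### A.1 Proof of Proposition 1

Let $\tau=1/(2n)$. Take a maximal family of disjoint sets $E_j$ such that $P(E_j)\ge\tau$ and $P(\cdot\mid E_j)$ is $(T,q)$-indivisible. It has at most $2n$ members. Let $U$ be the complement of their union. We cut half of $U$ into small sets that an anchor can identify.

**Step 1: Cutting $U$.** Let $E\subseteq U$ have mass at least $\tau$. By maximality, some $F(x)=\mathbb E[\psi(A_T)\mid X=x]$ violates Definition 1 on $E$. Let $\lambda$ be a median of $F$ on $E$. Replacing $\psi$ by $1-\psi$ if necessary, we have $P(F>\lambda+1/8\mid E)>q/2$.

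Put $\lambda_i=\lambda+i/(8h)$ and $v_i=P(F>\lambda_i\mid E)$. Since $v_0\le1/2$ and $v_h>q/2$, some $1\le i\le h$ satisfies $v_{i-1}\le q^{-1/h}v_i$. Split $E$ into

$$E^+=E\cap\{F>\lambda_i\},\qquad E^-=E\cap\{F\le\lambda_{i-1}\},$$

and discard the rest. Both parts have mass at least $q\tau/2$, and $P(E^+)\le P(E)/2$. The discarded mass is at most

$$(q^{-1/h}-1)P(E^+)\le\frac{P(E^+)}{2\log_2(4n)} .$$

Starting from $U$, split recursively until every leaf $L_j$ has mass less than $\tau$. There are at most $4n/q$ splits. A cell belongs to at most $\log_2(4n)$ of the sets $E^+$, because each at least halves the mass and only sets of mass at least $\tau$ are split. The total discarded mass is thus at most $P(U)/2$, so $\sum_jP(L_j)\ge P(U)/2$.

**Step 2: Identifying the leaf.** By Poisson splitting, $A_{t'}$ yields $\ell$ copies of $A_T$ that are independent given $X$. Estimate each $F(X)$ used in the tree by averaging its $\psi$ over these copies. By Hoeffding's inequality, all errors are less than $1/(16h)$, except with probability

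$$\frac{4n}q\cdot2e^{-\ell/(128h^2)}\le0.01 .$$

Descend the tree by comparing each estimate with $(\lambda_{i-1}+\lambda_i)/2$. The resulting leaf index $\hat J$ satisfies $\Pr(\hat J=j\mid X=x)\ge0.99$ for every $x\in L_j$.

**Step 3: Random labels.** Draw independent fair signs $\theta_j$. Let $y=\theta_j$ on $L_j$, and let $y$ be a fresh fair sign outside the leaves. Fix any calibrator with $n$ samples, and let $\mathcal J$ index the leaves that contain no sample. Each leaf is in $\mathcal J$ with probability at least $1-n\tau=1/2$.

Given the sample, the signs $(\theta_j)_{j\in\mathcal J}$ remain independent and fair, and are independent of $\bar f$. Apply (2) with $\psi=\theta_{\hat J}\mathbf 1\{\hat J\in\mathcal J\}$ and average over these signs. The term containing $\bar f$ vanishes, and the term containing $y$ survives only when $X\in L_{\hat J}$. Hence

$$\mathbb E\,\mathrm{LCE}_{t'}\ge\sum_j\Pr(j\in\mathcal J)\cdot0.99\,P(L_j)\ge\frac{0.99}4P(U)\ge\frac{P(U)}5 .$$

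Some choice of the signs attains at least this average. ∎

### A.2 Proof of Proposition 2

For a tensor $M$ of order $l$ over $\mathcal A$, write

$$\|M\|_\pi^2=\sum_{\mathbf a\in\mathcal A^l}\pi(a_1)\cdots\pi(a_l)\,M_{\mathbf a}^2 .$$

Let $\phi:\mathbb N^{\mathcal A}\to\mathbb R$ have polynomial growth. Let $A$ have independent Poisson coordinates with means $u\pi(a)$, where $\pi\in\mathbb R_+^{\mathcal A}$, and put $\Phi(\pi)=\mathbb E\phi(A)$. We use two standard identities:

$$\partial_a\Phi(\pi)=u\,\mathbb E[\phi(A+e_a)-\phi(A)],\qquad \mathbb E\,\phi(A)^2=\sum_{l\ge0}\frac{\|\nabla^l\Phi(\pi)\|_\pi^2}{l!\,u^l}.\tag{3}$$

The second is Parseval's identity for Charlier polynomials; see [21]. Also, every polynomial in $\pi$ is the mean of a polynomial in $A$ of the same degree, obtained from falling factorials.

**Step 1: Estimable functions are nearly constant.** Let $v:\mathcal Q\to\mathbb R$, let $\hat v(A_T)$ be an estimator of it, and put $e(x)^2=\mathbb E[(\hat v-v(x))^2\mid X=x]<\infty$. We claim that some $\kappa\in[\min v,\max v]$ satisfies

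$$Q(|v-\kappa|>2e)\le2q.\tag{4}$$

For a real $\lambda$, let $F(x)=\Pr(\hat v>\lambda\mid X=x)$. By Chebyshev's inequality, $F\ge3/4$ on $\{v-2e>\lambda\}$ and $F\le1/4$ on $\{v+2e<\lambda\}$. By indivisibility, one of these two sets has mass at most $q$.

Let $\kappa=\inf\{\lambda:Q(v-2e>\lambda)\le q\}$. Then $Q(v-2e>\kappa)\le q$. For $\lambda<\kappa$ we have $Q(v+2e<\lambda)\le q$, and letting $\lambda\uparrow\kappa$ gives $Q(v+2e<\kappa)\le q$. Clipping $\kappa$ to $[\min v,\max v]$ can only reduce $|v-\kappa|$. This proves (4).

**Step 2: Duality.** By $L^1$–$L^\infty$ duality, the best approximation error in the proposition equals $\sup\mathbb E[\phi(A_u)g(X)]$. The supremum is over all $|\phi|\le1$ that are orthogonal, under the law of $A_u$, to every polynomial of degree less than $D$. Fix such a $\phi$, extended by zero outside the support. Put

$$b_l=\mathbb E\,\frac{\|\nabla^l\Phi(\pi_X)\|^2_{\pi_X}}{l!\,u^l},\qquad S_j=\sum_{l<j}b_l .$$

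By (3), $S_j\le1$ for all $j$. Moreover, $\mathbb E[\phi g]=\mathbb E[\Phi(\pi_X)g(X)]\le\sqrt{S_1}$. It remains to bound $S_1$.

**Step 3: Centering the derivatives.** Fix $1\le j\le D$. We construct a polynomial $p(\pi)$ of degree less than $j$, choosing its homogeneous parts in the order $l=j-1,\dots,0$.

Suppose the part $p_{>l}$ has been chosen, and let $\mathbf a$ be a multiset of $l$ letters. By (3), the function $\partial_{\mathbf a}(\Phi-p_{>l})$ has an unbiased estimator of polynomial growth at resolution $u$. Averaging over a thinning of $A_T$ gives one at resolution $T$. Apply Step 1 to this estimator, and choose the degree-$l$ part $p_l$ so that $\partial_{\mathbf a}p_l$ equals the resulting constant $\kappa$.

Let $H=\Phi-p$. At most $m^D$ multisets were used, and (3) at resolution $T$ gives the variance of each estimator. So, outside a set of cells of $Q$-mass at most $2qm^D$,

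$$(\partial_{\mathbf a}H(\pi_x))^2\le4\sum_{i\ge1}\frac{\|\nabla^i\partial_{\mathbf a}H(\pi_x)\|^2_{\pi_x}}{i!\,T^i}\qquad\text{for all }|\mathbf a|<j .$$

Put $\beta_l(x)=\|\nabla^lH(\pi_x)\|_{\pi_x}^2/(l!\,u^l)$ and $\omega=Du/T\le1/48$. Summing over $\mathbf a\in\mathcal A^l$ with weights $\pi_x^{\otimes l}$ gives, for $l<j$,

$$\beta_l\le4\sum_{i\ge1}\binom{l+i}i\Big(\frac uT\Big)^i\beta_{l+i}\le4\sum_{i\ge1}\omega^i\beta_{l+i}.$$

Now sum over $l<j$. On the right, $\beta_k$ has coefficient at most $8\omega\le1/2$ if $k<j$, and at most $8\omega^{k-j+1}$ if $k\ge j$. With $\vartheta=16\omega\le1/3$, we obtain

$$\sum_{l<j}\beta_l(x)\le\sum_{k\ge j}\vartheta^{k-j+1}\beta_k(x).\tag{5}$$

**Step 4: The exceptional cells.** Let $M_l$ be the largest absolute value of an order-$l$ partial derivative of $H$ on the simplex. By (3), $M_j\le(2u)^j$. For $l<j$, each order-$l$ derivative vanishes somewhere on the simplex, because its constant $\kappa$ was chosen within the range of the function. The simplex has $\ell_1$-diameter 2, so $M_l\le2M_{l+1}$, and hence $M_l\le(4u)^D$. The exceptional cells therefore contribute at most

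$$e_0=2qm^D\cdot D(4u)^{2D}$$

to $\mathbb E\sum_{l<j}\beta_l$.

**Step 5: Combining the bounds.** Let $\hat p$ be the polynomial in $A_u$ with mean $p$. Orthogonality gives $\mathbb E\phi^2\le\mathbb E(\phi-\hat p)^2$. Expand both sides by (3). Since $\mathbb E\beta_k=b_k$ for $k\ge j$, we get $S_j\le\mathbb E\sum_{l<j}\beta_l$. By (5) and Step 4,

$$S_j\le\sum_{i\ge1}\vartheta^iS_{j+i}+e_0\qquad(1\le j\le D).$$

We claim that $S_j\le(2\vartheta)^{D+1-j}+2e_0$ for all $j\ge1$. For $j>D$ this follows from $S_j\le1$. For $j\le D$ it follows by downward induction, using $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}\vartheta^i\le1/2$. Taking $j=1$ proves the proposition. ∎

### A.3 Proof of Theorem 1

**Step 1: Parameters.** Set

$$K=\lceil2t+\log(2/\alpha)\rceil,\qquad \zeta=\frac\alpha{16mK^{3/2}},\qquad D=\Big\lceil\frac{11\log(2/\zeta^2)}{\log s}\Big\rceil,$$

$$T=48DKs^{1/11},\qquad q=\frac{\alpha\zeta^2}{8Dm^D(4K)^{2D}} .$$

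For a $(T,q/\alpha)$-indivisible distribution and $1\le u\le K$, the error in Proposition 2 is at most $\zeta$.

Let $L=\log(2nmt/\alpha)$. Then $D=O(L)$, $K=O(tL)$ and $\log(1/q)=O(L^2)$. In Proposition 1 this gives $h=O(L^3)$ and $\ell=O(L^8)$. Hence $\ell T=O(L^{10}s^{1/11}t)$, which is at most $st$ by the assumption on $s$.

**Step 2: A finite list of anchor laws.** Let $Q$ be $(T,q/\alpha)$-indivisible, and probe $X\sim Q$ sequentially. Given counts $\nu$ from the first $k$ probes, the next probe is $a$ with probability

$$\lambda(\nu,a)=\mathbb E[\pi_X(a)\mid A_u=\nu].$$

This does not depend on $u$, because the total number of probes is independent of $X$.

For $1\le k<K$, apply Proposition 2 with $u=k$. Then condition on having exactly $k$ probes, an event of probability at least $1/(3\sqrt k)$. This gives a polynomial approximation of $\lambda(\cdot,a)$ with expected absolute error at most $3\sqrt K\zeta$ after $k$ probes. For $k=0$, use a constant.

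Clip each polynomial to $[0,1]$ and round it down to a multiple of $\zeta$. Then normalize over $a$, using the uniform law if all values vanish. Normalization at most doubles the $\ell_1$ error. Generating probes from these approximate conditional laws therefore changes the law of the first $K$ probes by at most

$$K\cdot2m\cdot4\sqrt K\zeta=\alpha/2$$

in $\ell_1$. Now draw a Poisson$(t)$ number of probes from this model, and discard the outcome if that number exceeds $K$. The discarded mass is at most $e^{(e-1)t-K}\le\alpha/2$. We obtain a sub-probability measure within $\alpha$, in $\ell_1$, of the law of $A_t$ under $Q$.

Let $\mathcal M$ be the set of all measures constructed in this way from arbitrary polynomials of degree less than $D$. A rounded polynomial is determined by at most $m^K/\zeta$ comparisons of the form $p(\nu)\ge i\zeta$. The polynomials form a space of dimension at most $m^D$, so Sauer's lemma gives at most $(1+m^K/\zeta)^{m^D}$ outcomes. Thus

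$$\log|\mathcal M|\le Km^{D+1}\log(1+m^K/\zeta)\le(mt/\alpha)^{C(1+\log m/\log s)}.$$

**Step 3: The tests.** Consider all signed measures $\hat\mu=\sum_{i=1}^{4n}\omega_i\mu_i$, where $\mu_i\in\mathcal M$ and each $\omega_i\in[-1,1]$ is a multiple of $\alpha/(4n)$. Let $\mathcal G$ consist of the functions

$$G_{\hat\mu}(x)=\mathbb E[\operatorname{sign}\hat\mu(A_t)\mid X=x].$$

This family does not depend on $P$. It satisfies $\log|\mathcal G|\le4n\log((1+8n/\alpha)|\mathcal M|)$, which gives the stated size.

**Step 4: The tests detect local error.** Fix $P$, take the partition from Proposition 1, and let $r:\mathcal Q\to[-1,1]$. Outside $U$, the signed measure $rP$ is a signed sum of at most $4n$ nonnegative measures $r_\pm\mathbf 1_{E_j}P$.

Drop those of mass less than $\alpha P(E_j)$, at a total cost of at most $2\alpha$. Each remaining measure, once normalized, is bounded by $P(\cdot\mid E_j)/\alpha$. It is therefore $(T,q/\alpha)$-indivisible. Replacing the corresponding anchor laws by members of $\mathcal M$ costs at most $\alpha$ in total. Rounding the masses costs at most another $\alpha$. Hence some $\hat\mu$ from Step 3 satisfies

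$$\|\mu_r-\hat\mu\|_1\le4\alpha+\mathbb E[|r|\mathbf 1_U].$$

It follows that

$$\|\mu_r\|_1\le\langle\operatorname{sign}\hat\mu,\mu_r\rangle+2\|\mu_r-\hat\mu\|_1\le\mathbb E[rG_{\hat\mu}]+8\alpha+2\,\mathbb E[|r|\mathbf 1_U].$$

Apply this to each $r_{b,c}$ and sum, using (1). Since $\sum_{b,c}|r_{b,c}|\le2$, the last terms total at most $4P(U)\le20\,\mathrm{OPT}_{st}(P,n)$. ∎

### A.4 Proof of Theorem 2

Let $J=\lceil2/\alpha^2\rceil+1$, and use $\lceil8\alpha^{-2}\log(2JB|\mathcal Y||\mathcal G|/\delta)\rceil$ fresh samples per round. The total is within the stated bound. By Hoeffding's inequality, with probability at least $1-\delta$ every estimate in every round is accurate to $\alpha/2$.

On this event, each update uses a triple with $\mathbb E[r_{b,c}G]>\alpha$. Before projection, it lowers $\mathbb E\|\mathbf y-f(X)\|_2^2$ by at least $2\alpha^2-\alpha^2=\alpha^2$. Projection cannot increase this score, since $\mathbf y$ lies in the simplex. The score lies in $[0,2]$, so the stopping condition is met within $J$ rounds.

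At that point all true correlations are at most $2\alpha$. Theorem 1 then bounds the error by $20\,\mathrm{OPT}_{st}(P,n)+10B|\mathcal Y|\alpha$, as claimed. ∎

### A.5 Proof of Theorem 3

**Proof strategy.** We build two groups that an anchor can tell apart, although a learner cannot. Each group is homogeneous enough that a calibrator who knows the groups needs only their mean labels.

**Step 1: The distribution.** A slot is revealed with probability $\rho\ge1/(2s^2)$ at resolution $t$, and with probability $\rho'\le1/s$ at resolution $st$. Let $k$ be the largest integer with $(128s^2)^{k+1}\le w^{1/4}$. For large $w$, we have $4\le k\le\log w$ and $k\ge c_0\log w/\log s$.

Let $v=\lfloor w/2\rfloor$ and $h=\lfloor v/k\rfloor$, and choose disjoint blocks $I_1,\dots,I_k\subseteq\{1,\dots,v\}$ of size $h$. For independent uniform angles $\xi_1,\dots,\xi_v$, put

$$e_j=h^{-1/2}(\cos\xi_i,\sin\xi_i)_{i\in I_j},\qquad \varphi=e_1\otimes\dots\otimes e_k .$$

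Then $\varphi$ is a unit vector in dimension $d=(2h)^k$, and $\mathbb E\varphi\varphi^\top=I/d$.

The parameter $\theta=(g_1,\dots,g_v)$ consists of independent standard Gaussian vectors in $\mathbb R^d$. To sample from $P_\theta$, draw $\xi$ and a fair sign $z$. Then draw conditionally independent slots $U_i,V_i\in\{\pm1\}$, for $i\le v$, with respective means

$$\tfrac12\sin\xi_i\qquad\text{and}\qquad z\beta\sin\langle g_i,\varphi\rangle,\qquad\text{where }\beta=\frac1{2\sqrt k}.$$

Any remaining slot is constant. The hard label is $y=z$.

**Step 2: An anchor reveals $z$.** Let $R_i$ and $R_i'$ indicate that $U_i$ and $V_i$ are revealed at resolution $t$. Define

$$\hat e_j=(\rho h)^{-1/2}(0,R_iU_i)_{i\in I_j},\qquad \hat\varphi=\hat e_1\otimes\dots\otimes\hat e_k,\qquad W=\sum_iR_i'V_i\langle g_i,\hat\varphi\rangle .$$

Each $\langle e_j,\hat e_j\rangle$ has mean $\sqrt\rho/4$ and variance at most $1/h$. Also $\mathbb E|\hat\varphi|^2=1$. By the inequalities of Chebyshev and Markov, with probability $1-O(w^{-1/4})$,

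$$\langle\varphi,\hat\varphi\rangle\ge(\sqrt\rho/8)^k,\qquad|\hat\varphi|^2\le w^{1/4}.$$

Condition on $(z,\xi,U,R)$ in this event, and average over $\theta$ as well. The summands of $W$ are independent, with mean $z\rho\beta e^{-1/2}\langle\varphi,\hat\varphi\rangle$ and second moment $\rho|\hat\varphi|^2$. Chebyshev's inequality bounds the probability of a wrong sign by

$$\frac{4ek\,w^{1/4}(64/\rho)^{k+1}}v=O(kw^{-1/2}).$$

Therefore

$$\Pr(\operatorname{sign}W\ne z)=O(w^{-1/4}).\tag{6}$$

**Step 3: A learner cannot predict $z$.** Let the sample size be $N\le w^{k/4}$, which is at most $d/w^2$ for large $w$. Let $\Pi$ project onto the span of the sample's vectors $\varphi$. Condition on the sample, its latent variables and all $\Pi g_i$. The components $(I-\Pi)g_i$ remain independent Gaussians.

Given also the variables $(z,\xi,U)$ of a fresh point, its slots $V_i$ are independent. Their means $\mu_i$ satisfy $|\mu_i|\le|\langle g_i,\Pi\varphi\rangle|$, so

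$$\mathbb E\sum_i\mu_i^2\le\frac{vN}d\le\frac1w .$$

By Pinsker's inequality, replacing $V$ by independent fair signs costs at most $w^{-1/2}$ in total variation. After this replacement, $z$ is independent of the cell and the sample. Hence $\mathbb E[z\bar f(X)]\le2w^{-1/2}$. Applying (2) with $\psi=\operatorname{sign}W$, and then (6), gives

$$\mathbb E_\theta\,\mathbb E\,\mathrm{LCE}_t(\hat f)\ge\mathbb E[z(z-\bar f(X))]-O(w^{-1/4})\ge0.9.\tag{7}$$

**Step 4: Knowing $P_\theta$ makes calibration easy.** Let $|\psi|\le1$ and $F(x)=\mathbb E[\psi(A_{st})\mid X=x]$. We bound the variance of $F$ within each group.

Given $(z,\xi)$, the slots are independent. Revealing one slot with probability $\rho'$ has squared maximal correlation at most $\rho'$. The maximal correlation of a product of independent pairs is the largest of the individual ones [22]. Thus $\mathrm{Var}(F\mid z,\xi)\le\rho'$.

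Next, view $\mathbb E[F\mid z,\xi]$ as a function of the slot means $\mu_i\in[-1/2,1/2]$. The anchor's likelihood scores for these means are orthogonal, with variances $\rho'/(1-\mu_i^2)\le2\rho'$. By Bessel's inequality, this function has squared gradient norm at most $2\rho'$.

The Jacobian of the means with respect to $\xi$ has squared operator norm at most $1/4+\beta^2\|\Gamma\|^2$, where $\Gamma_{il}=\langle g_i,\partial_l\varphi\rangle$. The nonzero vectors $\partial_l\varphi$ are orthogonal with squared norm $1/h$. So the nonzero columns of $\Gamma$ have independent $\mathcal N(0,1/h)$ entries, and $\mathbb E_\theta\|\Gamma\|^2\le Cv/h\le Ck$. The Poincaré inequality on the torus now gives

$$\mathrm{Var}(F\mid z)\le\sigma_\theta^2:=\rho'+2\rho'\big(\tfrac14+\beta^2\,\mathbb E_\xi\|\Gamma\|^2\big),\qquad\mathbb E_\theta\sigma_\theta^2\le C/s .$$

Let $\hat z(x)$ be the Bayes predictor of $z$ from the cell, and let $\delta_\theta$ be its error. By (6), $\mathbb E_\theta\delta_\theta=O(w^{-1/4})$. For an arbitrary label law, predict the empirical mean label within each of the two groups $\{\hat z=\pm1\}$, or zero if the group has no sample.

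Every $F$ as above is within $\sigma_\theta+2\delta_\theta$, in $L^1$, of a $[-1,1]$-valued function of $\hat z$. The two group means, weighted by the group masses, have expected error $O(n^{-1/2})$. By (2),

$$\mathrm{OPT}_{st}(P_\theta,n)\le2\sigma_\theta+4\delta_\theta+Cn^{-1/2}.$$

**Step 5: Choosing $\theta$.** Since $\mathrm{LCE}\le2$, (7) shows that the learner's expected error is at least $1/2$ with probability at least $1/4$ over $\theta$. By Markov's inequality, $2\sigma_\theta+4\delta_\theta\le Cs^{-1/2}$ with probability at least $4/5$. Some $\theta$ satisfies both conditions. ∎

### A.6 Proof of Corollary 1

Let $\lambda=c_0\varepsilon/(dR)$, $\pi_x(i,\pm)=(1\pm\lambda x_i)/(2d)$ and $t=d/(\lambda\gamma)^2$. The coordinates of $A_t$ are independent Poisson variables with means $\mu(1\pm\lambda x_i)$, where $\mu=1/(2\lambda^2\gamma^2)$.

Add independent uniform noise on $[-1/2,1/2]$ to each count. Rounding undoes this, so the neighborhoods are unchanged. By the local limit theorem, a Poisson variable of mean $\mu'$ perturbed in this way is within $O(\mu'^{-1/2})$ of $\mathcal N(\mu',\mu')$ in total variation. Changing the variance to $\mu$ costs a further $O(\lambda R)$.

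Uniformly in $x$, the anchor is therefore within $O(d\lambda R)$ of independent variables $\mathcal N(\mu(1\pm\lambda x_i),\mu)$. The sum of each pair is independent of $X$ and of the differences. The difference, divided by $2\mu\lambda$, is $x_i+\mathcal N(0,\gamma^2)$. At resolution $st$, the same argument gives bandwidth $\gamma/\sqrt s$.

The LCE is a supremum of expectations of functions bounded by 2. Passing between the two kinds of anchor thus changes it by $O(d\lambda R)$, for every predictor and label law. The same holds for OPT. For small $c_0$ each change is at most $\varepsilon/21$, and Theorem 2 gives the claim. ∎
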